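\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A Short Proof of the Minimax Rates for\\ Coarse-Grained $\Hinf$ Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the number of noisy experiments needed to fit a finite impulse response model to a stable linear system, with error measured in the $\Hinf$-norm. Tu, Boczar, Packard, and Recht gave upper bounds for $\ell_2$- and $\ell_\infty$-constrained inputs, together with a matching minimax lower bound. We give short, self-contained proofs of all three theorems. The lower bound comes from drawing the system at random and conditioning on all but one of its Fourier coordinates, and it needs no packing, hypothesis test, or information inequality. Both directions then follow from the formula for the Gaussian measure of a disk. The same argument covers adaptively chosen inputs and gives the correct dependence on the failure probability.
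\end{abstract}

\section{Introduction}

A robust controller is designed from a nominal model and a bound on the error of that model. When the model is fit to data, the error bound is paid for in experiments. Tu, Boczar, Packard, and Recht~\cite{tbpr} determined this price for finite impulse response (FIR) models and $\Hinf$ error. Their upper bounds combine an imported discretization inequality, concentration for Gaussian suprema, and an analysis of $A$-optimal experiment design. Their lower bound combines a packing by complex sinusoids, an identity for sums of Toeplitz matrices, the maximization of a quadratic form over $\ell_p$-balls, and Fano's inequality. How much of this does the answer require?

In this work, we show that one explicit Gaussian integral and the discrete Fourier basis are enough. The main change is in the lower bound. We draw a filter of length $r$ with independent Gaussian Fourier coordinates. If the data and all coordinates but one are revealed, the remaining coordinate is still Gaussian, and its variance can be read off the joint density. An accurate estimator has to locate all $r$ coordinates, so its chance of success is at most a product of $r$ one-dimensional probabilities. Bounding this product requires no knowledge of the inputs beyond their total energy. Hence all $\ell_p$ constraints are handled at once, with no Toeplitz calculation.

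For the upper bounds we keep the classical plan of a union bound over a frequency grid, which \cite{tbpr} also follows. We justify the grid by feeding one sinusoid to a circulant matrix, and we obtain the covariance of the estimate from one trigonometric identity. Concentration of measure and design optimization are not used. The further results of \cite{tbpr} on optimal designs and controller synthesis are outside our scope.

\subsection{Sample complexity bounds for FIR identification}

We recall the setting and the three main theorems of \cite{tbpr}, with the constants that our proofs give. Let $G(z) = \sum_{k \geq 0} g_k z^{-k}$ be a single-input single-output linear time-invariant system with real impulse response $g$. Stability with radius $\rho \in (0,1)$ means for us that this series converges for $\abs{z} > \rho$. Write $\norm{G}_\infty := \sup_{\abs{z}=1} \abs{G(z)}$. For inputs $u_1, \dots, u_m \in \R^T$, indexed by time $t = 0, \dots, T-1$, we observe
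\begin{align}\label{eq:model}
  Y_i := (g \ast u_i)_{t=0}^{T-1} + \xi_i \:, \qquad \xi_i \sim N(0, \sigma^2 I_T) \text{ independent} \:,
\end{align}
where $\sigma > 0$. Ordinary least-squares gives estimates $\widehat{g}_0, \dots, \widehat{g}_{T-1}$, and the fitted model is $\widehat{G}_r(z) := \sum_{k=0}^{r-1} \widehat{g}_k z^{-k}$. Throughout, $T = 2r$. The length $r$ is chosen according to the decay of $g$.

\begin{defn}[Sufficient length \cite{tbpr}]
For $\varepsilon > 0$, let $R(\varepsilon) := \lceil \inf_{\rho < \gamma < 1} h_\varepsilon(\gamma) \rceil$, where
\begin{align}\label{eq:length}
  h_\varepsilon(\gamma) := \frac{1}{1-\gamma} \log\left( \frac{\norm{G(\gamma z)}_\infty}{\varepsilon(1-\gamma)} \right) \:.
\end{align}
\end{defn}

Under a unit $\ell_2$ constraint, every experiment uses the impulse $e_1 = (1, 0, \dots, 0)$.

\begin{thm}[Upper bound, $\ell_2$-constrained case]\label{thm:ltwo}
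Let $G$ have stability radius $\rho \in (0,1)$, and let $\varepsilon > 0$, $\delta \in (0,1)$, and $r \geq R(\varepsilon/2)$. If $u_1 = \dots = u_m = e_1$ and
\begin{align}
  m \geq 32\, \frac{\sigma^2 r}{\varepsilon^2} \left( \log r + \log\frac{1}{\delta} \right) \:,
\end{align}
then $\PP( \norm{G - \widehat{G}_r}_\infty \leq \varepsilon ) \geq 1 - \delta$.
\end{thm}

Under a unit $\ell_\infty$ constraint, the experiments use the $m = 2n$ sinusoids
\begin{align}\label{eq:sinusoids}
  \big( \cos(2\pi i t/n) \big)_{t=0}^{T-1} \quad\text{and}\quad \big( \sin(2\pi i t/n) \big)_{t=0}^{T-1} \:, \qquad i = 0, \dots, n-1 \:.
\end{align}

\begin{thm}[Upper bound, $\ell_\infty$-constrained case]\label{thm:linf}
Let $G$, $\varepsilon$, $\delta$, and $r$ be as in Theorem~\ref{thm:ltwo}. If the inputs are \eqref{eq:sinusoids}, with $m \geq 4r$ and
\begin{align}
  m \geq 64\, \frac{\sigma^2}{\varepsilon^2} \left( \log r + \log\frac{1}{\delta} \right) \:,
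\end{align}
then $\PP( \norm{G - \widehat{G}_r}_\infty \leq \varepsilon ) \geq 1 - \delta$.
\end{thm}

The sinusoids carry $r$ times the total energy of the impulses, which accounts for the factor of $r$ between the two theorems. The third theorem shows that other inputs and other estimators cannot improve these rates, even when $G$ is known to lie in the space $\mathscr{H}_r$ of real FIR filters of length $r$.

\begin{thm}[Minimax risk lower bound]\label{thm:lower}
Let $p \in [1, \infty]$, $r \geq 2$, and $m \geq 1$, and let $u_1, \dots, u_m \in \R^T$ satisfy $\norm{u_i}_p \leq 1$. Every measurable estimator $\widehat{G} : (\R^T)^m \to \mathscr{H}_r$ satisfies
\begin{align}
  \sup_{G \in \mathscr{H}_r} \E \norm{\widehat{G} - G}_\infty \geq \frac{\sigma}{6} \sqrt{\frac{r^{2/\max(p,2)} \log r}{m}} \:.
\end{align}
\end{thm}

In \cite{tbpr}, this bound is stated for $r \geq 16$ and proved in a relaxed model with complex systems and observations. We work directly in the real model \eqref{eq:model}. The complex model is covered at the end of Section~\ref{sec:lower}.

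\section{Related Work}

\subsection{Transfer function identification}

Goldenshluger~\cite{goldenshluger} obtained minimax bounds for estimating an impulse response in sequence norms. The coefficient estimate behind \eqref{eq:length} is due to Goldenshluger and Zeevi~\cite{gz}. Among later works, Djehiche et al.~\cite{djehiche} analyze the Euclidean error of least-squares for FIR models with random inputs, and Tsiamis et al.~\cite{tsiamis} give finite-sample $\Hinf$ guarantees for a frequency domain estimator. These results concern a different loss or estimator from the theorems above.

\subsection{Gain estimation}

After \cite{tbpr}, the closest work is that of Tu, Boczar, and Recht~\cite{tbr}, whose lower bounds for estimating the number $\norm{G}_\infty$ imply lower bounds for estimating $G$. For non-adaptive $\ell_2$-constrained inputs, they obtain the rate $\sigma\sqrt{r \log r/m}$ by Le Cam's method and a $\chi^2$ calculation, assuming a well-conditioned design and polynomially large $m$. For adaptive inputs, they obtain $\sigma\sqrt{r/m}$. They also note that the cosine transform adapts their proofs to real systems. Our bound \eqref{eq:trace} on a trace by the input energy has a counterpart in their proof. The main difference is that we never compare two distributions of the data, and so have no divergence to estimate.

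\subsection{Bayes risk and small ball probabilities}

Bounding a minimax risk through increasingly diffuse Gaussian priors is a textbook method~\cite[Chapter 5]{lc}. Priors with many independent coordinates were used for uniform loss by Korostelev~\cite{korostelev}. Bayesian arguments are also known to accommodate adaptive designs; see Khamaru et al.~\cite{khamaru}. Recently, van Doornmalen et al.~\cite{boolean} combined a Gaussian prior with a trace bound to study uniform estimation of Boolean polynomials. They finish with Gaussian concentration and the Bohnenblust--Hille inequality. We finish instead by successive conditioning, a standard device for small ball probabilities of Gaussian processes (see e.g.\ Monrad and Rootz\'en~\cite{mr}). Our contribution is to observe that this device, applied to the posterior in the Fourier basis, proves Theorem~\ref{thm:lower} for every design.

\subsection{Norms of random polynomials}

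Lemma~\ref{lem:poly} below is a Gaussian form of the inequality of Salem and Zygmund~\cite{sz}; see also Kahane~\cite{kahane}. The version in \cite{tbpr} relies on a discretization result of Bhaskar et al.~\cite{bhaskar}. Our substitute, inequality \eqref{eq:grid}, is an oversampling bound of the kind proved with de la Vall\'ee Poussin kernels by Jetter et al.~\cite{jpz}; see also Pfister and Bresler~\cite{pb}. We include a direct proof.

\section{Identification of Finite Impulse Responses}

Stacking the experiments \eqref{eq:model} gives the linear model
\begin{align*}
  Y = Z g_{0:T-1} + \xi \:, \qquad \xi \sim N(0, \sigma^2 I_{mT}) \:.
\end{align*}
The columns $Z_0, \dots, Z_{T-1}$ of $Z$ are the delayed inputs: $Z_k$ has entry $u_{i,t-k}$ in position $(i,t)$, where $u_{i,s} := 0$ for $s < 0$. We write $G_r(z) := \sum_{k=0}^{r-1} g_k z^{-k}$, and for $q \in \R^r$ we write $Q(z) := \sum_{k=0}^{r-1} q_k z^{-k}$.

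Section~\ref{sec:poly} records two Gaussian estimates, one for each direction, and uses the first to bound a random polynomial. Section~\ref{sec:design} computes the law of the least-squares error. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{A tail bound for the error polynomial}\label{sec:poly}

For $w \sim N(0, I_2)$ and $x \geq 0$, integration in polar coordinates gives
\begin{align}\label{eq:disk}
  \PP( \norm{w}_2 > x ) = e^{-x^2/2} \:.
\end{align}

\begin{lem}\label{lem:gauss}
Let $\tau, v, a > 0$.
\begin{enumerate}
\item[(a)] If $X$ is a centered Gaussian vector in $\R^2$ with $\E\norm{X}_2^2 \leq v$, then $\PP(\norm{X}_2 > \tau) \leq e^{-\tau^2/(2v)}$.
\item[(b)] If $X$ is a real Gaussian variable with variance $1/a$, then $\PP(\abs{X - c} \leq \tau) \leq (1 - e^{-a\tau^2})^{1/2}$ for every $c \in \R$.
\end{enumerate}
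\end{lem}
\begin{proof}
For (a), $X$ has the law of $Aw$ for a matrix with $\norm{A}_F^2 \leq v$. Since $\norm{Aw}_2 \leq \sqrt{v}\,\norm{w}_2$, the claim follows from \eqref{eq:disk}. For (b), the probability is largest when $c = \E X$. Its square is then $\PP(\norm{w}_\infty \leq \tau\sqrt{a}) \leq \PP(\norm{w}_2 \leq \tau\sqrt{2a}) = 1 - e^{-a\tau^2}$.
\end{proof}

\begin{lem}\label{lem:poly}
Let $q_0, \dots, q_{r-1}$ be independent centered real Gaussian variables whose variances sum to at most $v$. For all $\tau > 0$,
\begin{align*}
  \PP( \norm{Q}_\infty > \tau ) \leq (2r-1)\, e^{-\tau^2/(4v)} \:.
\end{align*}
\end{lem}
\begin{proof}
Put $N = 2r-1$, and define the circulant matrix $S$ on $\CC^N$ by $(Sx)_t := \sum_{k=0}^{r-1} q_k x_{(t-k) \bmod N}$. The vectors $(\omega^t)_{t=0}^{N-1}$ with $\omega^N = 1$ form an orthogonal basis of eigenvectors, with eigenvalues $Q(\omega)$. Now take any $\abs{z} = 1$ and let $x = (z^t)_{t=0}^{N-1}$. For the $r$ indices $t = r-1, \dots, N-1$ the sum does not wrap around, so $(Sx)_t = Q(z) z^t$. Therefore
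\begin{align}\label{eq:grid}
  r \abs{Q(z)}^2 \leq \norm{Sx}_2^2 \leq N \max_{\omega^N = 1} \abs{Q(\omega)}^2 \:.
\end{align}
Hence $\norm{Q}_\infty > \tau$ forces $\abs{Q(\omega)} > \tau/\sqrt{2}$ at one of the $N$ points $\omega$. Each $Q(\omega)$ is a centered Gaussian vector in $\CC = \R^2$ with $\E\abs{Q(\omega)}^2 = \sum_k \E q_k^2 \leq v$. Apply Lemma~\ref{lem:gauss}(a) and a union bound.
\end{proof}

\subsection{The two experiment designs}\label{sec:design}

\begin{lem}\label{lem:design}
For the inputs of Theorem~\ref{thm:ltwo} or Theorem~\ref{thm:linf}, the coefficients of $\widehat{G}_r - G_r$ are independent centered Gaussian variables. Their variances sum to at most $v$, where $v = \sigma^2 r/m$ for the impulses and $v = 2\sigma^2/m$ for the sinusoids.
\end{lem}
\begin{proof}
For $0 \leq s, t < T$, let $K_{s,t} := \sum_{i=1}^{m} u_{i,s} u_{i,t}$. The impulses give $K = \operatorname{diag}(m, 0, \dots, 0)$. The sinusoids give $K_{s,t} = \sum_{i=0}^{n-1} \cos(2\pi i (s-t)/n)$, so $K = nI$ because $\abs{s-t} < T \leq n$. Since
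\begin{align*}
  \ip{Z_k}{Z_\ell} = \sum_{t = \max(k,\ell)}^{T-1} K_{t-k,\, t-\ell} \:,
\end{align*}
the columns of $Z$ are orthogonal in both cases, with $\norm{Z_k}_2^2 = m$ and $\norm{Z_k}_2^2 = n(T-k)$, respectively. The least-squares error $(Z^\tp Z)^{-1} Z^\tp \xi$ therefore has independent $N(0, \sigma^2/\norm{Z_k}_2^2)$ entries. Sum the variances over $k < r$, where $n(T-k) \geq mr/2$.
\end{proof}

\subsection{Proof of the upper bounds}\label{sec:upper}

With $v$ as in Lemma~\ref{lem:design}, the displayed hypotheses of Theorems~\ref{thm:ltwo} and~\ref{thm:linf} both read $\varepsilon^2/v \geq 32 \log(r/\delta)$. Lemma~\ref{lem:poly} and the inequality $2r - 1 \leq r^2$ give
\begin{align*}
  \PP\big( \norm{\widehat{G}_r - G_r}_\infty > \varepsilon/2 \big) \leq r^2 e^{-\varepsilon^2/(16v)} \leq \delta^2 \leq \delta \:.
\end{align*}
Since $r \geq R(\varepsilon/2)$, Lemma~\ref{lem:trunc} below gives $\norm{G - G_r}_\infty \leq \varepsilon/2$. Both theorems follow by the triangle inequality. \qed

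\subsection{Proof of the lower bound}\label{sec:lower}

We bound the probability of success in terms of the total input energy. Here $\PP_G$ denotes probability when the true system is $G$.

\begin{lem}\label{lem:energy}
Suppose that $\sum_{i=1}^m \norm{u_i}_2^2 \leq \En$. For every estimator $\widehat{G}$ with values in $\mathscr{H}_r$ and every $\varepsilon > 0$,
\begin{align}\label{eq:energy}
  \inf_{G \in \mathscr{H}_r} \PP_G\big( \norm{\widehat{G} - G}_\infty \leq \varepsilon \big) \leq \exp\left( -\frac{r}{2}\, e^{-2\En\varepsilon^2/(\sigma^2 r)} \right) \:.
\end{align}
\end{lem}
\begin{proof}
Let $f_1, \dots, f_r$ be the real orthonormal Fourier basis of $\R^r$. It is obtained by normalizing the vectors $(\cos(2\pi \ell t/r))_t$ for $0 \leq \ell \leq r/2$ and $(\sin(2\pi \ell t/r))_t$ for $0 < \ell < r/2$. Before normalization, each has squared length $r/2$ or $r$, and its inner product with $q \in \R^r$ is the real or imaginary part of a value of $Q$ on the unit circle. Thus
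\begin{align}\label{eq:fourier}
  \abs{\ip{f_k}{q}} \leq \sqrt{2/r}\, \norm{Q}_\infty \:, \qquad k = 1, \dots, r \:.
\end{align}

Fix $\lambda > 0$ and draw the true system as $g = \sum_k \theta_k f_k$, where $\theta \sim N(0, \lambda^{-1} I_r)$ is independent of the noise. Let $W$ consist of the first $r$ columns of $Z$, so that $Y = Wg + \xi$. The joint density of $(\theta, Y)$ is proportional to
\begin{align}\label{eq:density}
  \exp\Big( -\frac{\lambda}{2} \norm{\theta}_2^2 - \frac{1}{2\sigma^2} \Big\lVert y - \sum_{k=1}^{r} \theta_k W f_k \Big\rVert_2^2 \Big) \:.
\end{align}
The exponent is quadratic in $\theta_k$. So, given $Y$ and $(\theta_\ell)_{\ell \neq k}$, the coordinate $\theta_k$ is Gaussian with variance $1/a_k$, where $a_k := \lambda + \norm{W f_k}_2^2/\sigma^2$. Each column of $W$ has squared length at most $\En$, and hence
\begin{align}\label{eq:trace}
  \frac{1}{r} \sum_{k=1}^{r} a_k = \lambda + \frac{\norm{W}_F^2}{\sigma^2 r} \leq \lambda + \frac{\En}{\sigma^2} \:.
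\end{align}

Let $\widehat{g}$ be the coefficient vector of $\widehat{G}$, put $\tau = \varepsilon\sqrt{2/r}$, and let $B_k$ be the event $\abs{\theta_k - \ip{f_k}{\widehat{g}}} \leq \tau$. By \eqref{eq:fourier}, an error of at most $\varepsilon$ requires all of $B_1, \dots, B_r$. Both $\widehat{g}$ and the events $B_1, \dots, B_{k-1}$ are determined by $Y$ and $(\theta_\ell)_{\ell \neq k}$. Conditioning on these variables and applying Lemma~\ref{lem:gauss}(b) gives
\begin{align*}
  \PP( B_1 \cap \dots \cap B_k \mid Y ) \leq \big( 1 - e^{-a_k \tau^2} \big)^{1/2}\, \PP( B_1 \cap \dots \cap B_{k-1} \mid Y ) \:.
\end{align*}
We iterate this bound and use $1 - x \leq e^{-x}$, followed by convexity of the exponential and \eqref{eq:trace}:
\begin{align*}
  \PP\big( \norm{\widehat{G} - G}_\infty \leq \varepsilon \mid Y \big)
  \leq \exp\Big( -\frac{1}{2} \sum_{k=1}^{r} e^{-a_k \tau^2} \Big)
  \leq \exp\Big( -\frac{r}{2}\, e^{-(\lambda + \En/\sigma^2) \tau^2} \Big) \:.
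\end{align*}
The expectation of the left side is the average of $\PP_G(\norm{\widehat{G} - G}_\infty \leq \varepsilon)$ over the random system, which is at least the infimum in \eqref{eq:energy}. Now let $\lambda \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $p' = \max(p,2)$. H\"older's inequality gives $\norm{u_i}_2^2 \leq T^{1 - 2/p'} \norm{u_i}_{p'}^2 \leq 2r^{1-2/p'}$, so we may take $\En = 2m r^{1-2/p'}$. Choose
\begin{align*}
  \varepsilon = \sigma \sqrt{\frac{r \log r}{2\En}} = \frac{\sigma}{2} \sqrt{\frac{r^{2/p'} \log r}{m}} \:.
\end{align*}
The right side of \eqref{eq:energy} is then $e^{-1/2}$. By Markov's inequality, the worst-case expected error is at least $(1 - e^{-1/2})\, \varepsilon \geq \varepsilon/3$.
\end{proof}

We record three by-products of the argument.

\paragraph{Failure probability.}
Suppose that an estimator has error at most $\varepsilon$ with probability at least $1 - \delta$ for every $G \in \mathscr{H}_r$, where $0 < \delta \leq 1/2$. Since $1 - \delta \geq e^{-2\delta}$, inequality \eqref{eq:energy} yields
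\begin{align*}
  \En \geq \frac{\sigma^2 r}{2\varepsilon^2} \log\frac{r}{4\delta} \:.
\end{align*}
We may take $\En = m$ for the $\ell_2$-ball and $\En = 2rm$ for the $\ell_\infty$-ball. Thus the $\log(1/\delta)$ terms in Theorems~\ref{thm:ltwo} and~\ref{thm:linf} are also necessary for identification over $\mathscr{H}_r$.

\paragraph{Adaptive inputs.}
Let each $u_i$ be a measurable function of $Y_1, \dots, Y_{i-1}$, with the input constraints holding for every outcome. By the chain rule, the joint density is still \eqref{eq:density}, with $W$ a function of $y$. The $a_k$ become functions of $Y$ and still satisfy \eqref{eq:trace}. Since our estimates are conditional on $Y$, Lemma~\ref{lem:energy} and Theorem~\ref{thm:lower} hold unchanged.

\paragraph{Complex systems.}
In the relaxed model of \cite{tbpr}, systems and inputs are complex, and the real and imaginary parts of the noise are independent $N(0, \sigma^2 I)$ vectors. Regard $\CC^r$ as $\R^{2r}$, with the orthonormal basis formed by the $r$ normalized complex Fourier vectors and their multiples by $\sqrt{-1}$. Then \eqref{eq:fourier} holds for all $2r$ basis vectors, and the average of the $2r$ numbers $a_k$ obeys the bound in \eqref{eq:trace}. The proof now has $2r$ events $B_k$, which only improves \eqref{eq:energy}. Hence Theorem~\ref{thm:lower} holds in that model too.

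\section{Truncation Error for Stable Systems}

It remains to bound the deterministic part of the error. As in \cite{tbpr}, we use the coefficient estimate of Goldenshluger and Zeevi~\cite{gz}, which is proved in the first sentence below.

\begin{lem}\label{lem:trunc}
If $G$ has stability radius $\rho \in (0,1)$ and $r \geq R(\varepsilon)$, then $\norm{G - G_r}_\infty \leq \varepsilon$.
\end{lem}
\begin{proof}
For $\rho < \gamma < 1$, the number $g_k \gamma^{-k}$ is a Fourier coefficient of $z \mapsto G(\gamma z)$ on the unit circle, so $\abs{g_k} \leq \norm{G(\gamma z)}_\infty \gamma^k$. Summing over $k \geq r$ and using $\gamma \leq e^{-(1-\gamma)}$,
\begin{align*}
  \norm{G - G_r}_\infty \leq \frac{\norm{G(\gamma z)}_\infty}{1-\gamma}\, \gamma^r \leq \varepsilon\, e^{(1-\gamma)(h_\varepsilon(\gamma) - r)} \:.
\end{align*}
Since $\inf_\gamma h_\varepsilon(\gamma) \leq r$, the last exponent can be made smaller than any positive number.
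\end{proof}

\section{Conclusion}

We derived the three main theorems of \cite{tbpr} from the Gaussian formula \eqref{eq:disk}. In both directions the factor $\log r$ comes from controlling on the order of $r$ frequencies at once. The upper bounds add the probabilities of failure, and the lower bound multiplies the conditional probabilities of success. We close with two questions that these arguments do not answer.

\paragraph{Adaptive Gain Estimation.}
Our lower bound keeps its logarithm under adaptive inputs because a model must be accurate at every frequency. An estimate of the single number $\norm{G}_\infty$ has no such obligation. The argument therefore does not close the logarithmic gap that \cite{tbr} leaves for that problem.

\paragraph{Process Noise.}
If unobserved noise is added to the input, the covariance of the output depends on $G$. The exponent of the joint density is then no longer quadratic in $\theta$. Lower bounds that reflect this noise, a question raised in \cite{tbpr}, would need a replacement for Lemma~\ref{lem:gauss}(b).

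\end{document}
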